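# The Long-Run Conditional Value at Risk of a Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run conditional value at risk (CVaR) of a policy in a Markov decision process is the time average of the CVaRs of its one stage costs. A learning algorithm is itself a policy. We ask how well it can perform under this criterion, which then includes the randomness of what has been learned. For finite models with costs in $[0,1]$, mixing parameter $H$, and tail probability $\tau$, the minimax regret over $N$ periods against the best stationary policy is
$$\big(H\tau^{-1}\log(1/\tau)\big)^{1/4}N^{3/4}$$
up to universal constants, for all large $N$. Neither the size of the model nor a logarithm of $N$ enters this expression. A learner whose policy iterates have regret of order $\sqrt N$ has linear regret under the criterion itself. Time varying policies can outperform all stationary policies, and we show that the exponent remains $3/4$ against the best history dependent policy that knows the model.

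**Keywords:** Long-Run CVaR, Reinforcement Learning, Minimax Regret, Replicability, Markov Processes

## 1. Introduction

When reinforcement learning (RL) runs on a single trajectory, the system pays the costs of the learning process. A risk averse operator should therefore evaluate the learner by the same criterion as any other policy. Under expected cost, one can evaluate each run and average the results. Under a tail risk measure one cannot, because disagreement between runs is an additional source of risk.

We study this issue for the long-run CVaR criterion of Xia et al. (2023a). Rojas and Lee (2025) and Wang et al. (2026a) give single trajectory methods for it. Wang et al. (2026a) define the criterion as an average of per period CVaRs, identify it with the CVaR of the stationary cost when the policy is fixed, and prove local convergence of their policy iterates. We ask for the value of the same average along the learning process. The two evaluations differ. In Section 3.1, a learner finds an optimal policy on every run and still has long-run CVaR $13/16$ when the optimum is $3/4$.

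Regret bounds for CVaR learning usually evaluate the selected policy conditional on the data, and they have order $\sqrt N$ (Wang et al. 2023). Vakili et al. (2018) included the randomness of decisions in a sum of per period mean–variance risks for bandits, and asserted that the worst case regret is linear. We do not use that assertion. Its proof relabels actions on rounds chosen for one instance and then invokes a two point bound that may return the other instance. Theorem 2 shows that the CVaR analogue is false.

Two recent developments are closest to our rate. Besbes and Rieger (2026) obtain the minimax rate $n^{-1/4}$ for an offline newsvendor whose CVaR includes sampling risk. Chen and Lu (2026) show for bandits that regret times the standard deviation of the pull counts has optimal order $N^{3/2}$ up to logarithms, and Wang et al. (2026b) study this tradeoff further for $K$ arms. Our lower bound uses the same principle as Chen and Lu (2026) and Impagliazzo et al. (2022): a decision that changes with a parameter must be random somewhere in between. These bandit and newsvendor results have no state dynamics. Table 1 summarizes the comparison.

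The first difficulty is that sampling errors at all state and action pairs move the decisions, and the decisions determine the sample sizes. We show that only a scalar, the threshold in the CVaR representation, must be reproducible across runs. We select it with a nested logit rule (McFadden 1978) whose temperatures vary along a tree, as in Coester and Lee (2019). The leaves solve entropy regularized Bellman equations (Neu et al. 2017). Halder et al. (2026) also use regularization to stabilize sampling. In our construction the errors add in variance, with weights that the sample sizes cancel.

The second difficulty is specific to controlled systems. The best policy may vary with time, so that a whole sequence of thresholds must be reproduced. For this benchmark we combine optimism (Jaksch et al. 2010) with the shifted rounding used in replicable learning (Impagliazzo et al. 2022, Eaton et al. 2023). Random shifts would themselves create risk, so we fix them in advance by a union bound in the manner of Newman (1991).

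**Table 1.** Comparison with the closest results.

| Study | Setting | Quantity studied | Conclusion |
|---|---|---|---|
| Wang et al. (2026a) | Single trajectory | Policy iterates | Local convergence |
| Chen and Lu (2026) | Bandits | Regret times allocation variability | $N^{3/2}$ up to logarithms |
| Besbes and Rieger (2026) | Offline newsvendor | CVaR including sampling risk | Rate $n^{-1/4}$ |
| This paper | Single trajectory | Long-run CVaR of the learner | Sharp order in $N,H,\tau$; exponent $3/4$ against all policies |

The contributions are the following.

1. We determine the minimax regret against stationary policies up to universal constants, and its tradeoff with the regret of the policy iterates (Theorems 1 and 2).
2. We determine the minimax exponent against all history dependent policies, for arbitrary bounded cost distributions (Theorem 3).

Section 2 gives the model and the first algorithm. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

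## 2. Learning under the Long-Run CVaR Criterion

### 2.1. Preliminaries

The state space $\mathcal S$ and the action sets $\mathcal A(s)$ are finite, and $|\mathcal A|:=\max_s|\mathcal A(s)|$. Given the history and $(s_n,a_n)=(s,a)$, the cost $C_n$ and the next state have a fixed joint law. We write $C(s,a)$ for a cost with this law and $p(\cdot\mid s,a)$ for the transition probabilities. A *model* consists of these laws and an arbitrary initial distribution. Let $\mathcal D$ be the set of stationary randomized policies, and let $P^d$ be the transition matrix of $d\in\mathcal D$.

Fix a tail probability $\tau\in(0,1/2]$, an integer $m\ge1$, and constants $\delta\in(0,1/2]$ and $\nu_0>0$.

**Assumption 1.** All costs lie in $[0,1]$.

**Assumption 2.** There is a probability vector $\nu$ with $\min_s\nu(s)\ge\nu_0$ such that $P^{d_1}\cdots P^{d_m}(s,s')\ge\delta\nu(s')$ for all $s,s'$ and all $d_1,\dots,d_m\in\mathcal D$.

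**Remark 1.** Assumption 2 is the minorization condition of Wang et al. (2026a), restricted to deterministic sequences of policies. We need neither their density bounds nor their weighted contraction condition. Section 3.4 relaxes Assumption 1.

Let $\mathcal M$ be the class of models satisfying both assumptions, and set
$$H:=m/\delta,\qquad \kappa:=\sqrt{H\tau^{-1}\log(1/\tau)}.$$
We use the representation of Rockafellar and Uryasev (2000),
$$\operatorname{CVaR}[X]=\min_{v\in\mathbb R}\{v+\tau^{-1}\mathbb E(X-v)^+\}.\tag{1}$$
CVaR is monotone, translation equivariant, positively homogeneous, and subadditive in $X$. It is concave in the law of $X$. Increasing $v$ by $x$ increases the expression in braces by at most $x$.

For $v\in[0,1]$, let $\tilde c(v,s,a):=v+\tau^{-1}\mathbb E(C(s,a)-v)^+\in[0,1/\tau]$. Let $\mu^d$ and $\pi^d$ be the stationary state and state–action distributions of $d$, and define
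$$\Psi_d(v):=\sum_{s,a}\pi^d(s,a)\tilde c(v,s,a),\qquad \operatorname{CVaR}^d:=\min_{v\in[0,1]}\Psi_d(v),\qquad J^*:=\min_{d\in\mathcal D}\operatorname{CVaR}^d.$$

A *learner* knows $N$ and $\mathcal M$. In period $n$ it selects $d_n\in\mathcal D$ from the history and its own randomness, and draws $a_n\sim d_n(s_n)$. The quantity $\operatorname{CVaR}[C_n]$ always refers to the unconditional law of $C_n$. Let $V_N^*$ be the infimum of $\sum_{n<N}\operatorname{CVaR}[C_n]$ over all history dependent policies that know the model. We consider
$$R_N:=\sum_{n<N}\operatorname{CVaR}[C_n]-NJ^*,\qquad R_N^{\rm all}:=\sum_{n<N}\operatorname{CVaR}[C_n]-V_N^*,$$
and compare them with the *iterate regret*
$$R_N^{\rm it}:=\sum_{n<N}\mathbb E\big[\operatorname{CVaR}^{d_n}-J^*\big].$$

### 2.2. Algorithm

Write $\operatorname{Dev}[X]:=\operatorname{CVaR}[X]-\mathbb EX$. This functional is translation invariant, positively homogeneous, and subadditive, and $0\le\operatorname{Dev}[X]\le\mathbb E|X|/\tau$. The following lemma isolates the risk created by learning.

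**Lemma 1.**

*(a) If a random threshold $V_n\in[0,1]$ is determined before period $n$, then*
$$\operatorname{CVaR}[C_n]\le\mathbb E\,\tilde c(V_n,s_n,a_n)+\operatorname{Dev}[V_n].$$

*(b) If $M_0,\dots,M_{G-1}$ are random integers in $[0,T]$ and $V_u=G^{-1}\sum_l\mathbb I\{u\le M_l\}$, then $\sum_{u=1}^T\operatorname{Dev}[V_u]\le G^{-1}\sum_l\operatorname{Dev}[M_l]$.*

A learner that visits thresholds in a fixed order thus pays only for the fluctuations of its switching times. We make these times smooth functions of the model.

Given $w\in(0,1)$, let $D:=\lceil\log_2(1/w)\rceil$, $G:=2^D$, and $v_i:=i/G$ for $1\le i\le G$. Let $t_j:=w/(j+1)^2$ and $t:=t_D$. The *plan* of a model has two parts.

**Threshold policies.** For each $i$, solve
$$g_i+h_i(s)=-t\log\Big(\frac1{|\mathcal A(s)|}\sum_a e^{-Q_i(s,a)/t}\Big),\qquad Q_i(s,a):=\tilde c(v_i,s,a)+\sum_{s'}p(s'\mid s,a)h_i(s'),\tag{2}$$
with $\min_sh_i(s)=0$. Let $d^i(s,a)\propto e^{-Q_i(s,a)/t}$. Let $x_i$ be the stationary state–action distribution of $d^i$ in that model.

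**Threshold weights.** Place $1,\dots,G$ in order at the leaves of a complete binary tree, and give leaf $i$ the value $U(i)=g_i$. A node $z$ of depth $j<D$ with children $z',z''$ has value
$$U(z):=-t_j\log\tfrac12\big(e^{-U(z')/t_j}+e^{-U(z'')/t_j}\big).$$
Starting with unit mass at the root, each such node passes the fraction $\frac12e^{(U(z)-U(z'))/t_j}$ of its mass to its child $z'$. Let $\lambda_i$ be the mass of leaf $i$, and set
$$F_l:=\sum_{i>l}\lambda_i,\qquad \bar x:=\sum_i\lambda_ix_i.$$

Hats denote the plan of an estimated model, and symbols without hats refer to the true model.

> **Algorithm 1. Threshold sweeping.** Input $N$, $w$, and $\eta\in(0,1/12)$. For stages $k=0,1,\dots$, until $N$ periods have elapsed:
>
> 1. Choose actions uniformly for $\lceil N^{2/3}\rceil$ periods.
> 2. If $k\ge1$, set $M_{k,l}:=\lfloor2^k\hat F_l\rfloor$ for $0\le l\le G$. For $i=G,\dots,1$, use $\hat d^i$ for $M_{k,i-1}-M_{k,i}$ periods.
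> 3. Set $q_k(s,a):=\lceil N^{2/3-\eta}+2^{k-1}\hat{\bar x}(s,a)\rceil$, omitting the second term if $k=0$. Form the empirical model from the first $q_k(s,a)$ observations of each pair in this stage. Replace missing observations by fixed values.
> 4. Mix every estimated transition row with the uniform row, giving the latter weight $1/N$. The plan of this model becomes the current plan.

## 3. Regret Analysis

This section gives the lower bound, the matching upper bound, and the result for time varying benchmarks. The constants $c_1,c_2,\dots$ are universal. Constants in $O(\cdot)$ may depend on $\eta$ and on the parameters of $\mathcal M$, but not on the model, $N$, or $w$. The notation $\tilde O(\cdot)$ also hides a fixed power of $\log N$.

### 3.1. An Illustrative Model and the Lower Bound

Suppose that $|\mathcal S|\ge2$, that some state, labeled $0$, has at least two actions, and that $\nu_0\le\tau/(3|\mathcal S|)$. We then call $\mathcal M$ *nondegenerate*.

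For $|\theta|\le1/6$, let $y:=\tau(1/2+\theta)$. Let $\nu_\theta$ put mass $1-y$ on state $0$ and spread mass $y$ evenly over the other states. The initial law is $\nu_\theta$. Regardless of the action, the state is redrawn from $\nu_\theta$ with probability $2/H$ and otherwise stays unchanged. Since $1-(1-2/H)^m\ge1-e^{-2\delta}\ge\delta$, Assumption 2 holds.

Outside state $0$ the cost is $1$. At state $0$, one *safe* action costs $1/2$. Every other action has a Bernoulli cost with mean $\beta:=\tau/(4-2\tau)\in[\tau/4,1/6]$. If the safe action has probability $p$, evaluating (1) at $0$, $1/2$, and $1$ gives the CVaR
$$J_\theta(p)=\min\Big\{J_\theta(0)+\frac{p(1-y)(1/2-\beta)}{\tau},\ \ J_\theta(1)+\frac{(1-p)(1-y)\beta}{2\tau},\ \ 1\Big\},\tag{3}$$
where
$$J_\theta(1)=\tfrac34+\tfrac\theta2,\qquad J_\theta(0)=J_\theta(1)+(\tfrac12-\beta)\theta.\tag{4}$$

At $\theta=0$ both pure choices are optimal, with CVaR $3/4$. A learner that settles on each with probability $1/2$ has long-run CVaR $J_0(1/2)=13/16$. Theorem 1 quantifies how much of this indecision is unavoidable.

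**Theorem 1.** *If $\mathcal M$ is nondegenerate and $N\ge H$, every learner satisfies*
$$\min\Big\{\sup_{\mathcal M}R_N,\ \sup_{\mathcal M}R^{\rm all}_N\Big\}\ge c_1\min\{N,\sqrt\kappa\,N^{3/4}\}.$$
*If also $\sup_{\mathcal M}R_N^{\rm it}\le\Gamma$ with $0<\Gamma\le c_1N$, then $\sup_{\mathcal M}R_N\ge c_1\min\{N,\kappa N^{3/2}/\Gamma\}$.*

In particular, iterate regret $O(\sqrt N)$ forces $\sup_{\mathcal M}R_N$ to be linear in $N$.

### 3.2. The Stationary Benchmark

**Theorem 2.** *There is an $N_0$, depending on $\mathcal M$ and $\eta$, with the following property. If $N\ge N_0$ and $N^{-1/3+\eta}\le w\le N^{-\eta}$, then on every model in $\mathcal M$, Algorithm 1 satisfies*
$$R_N^{\rm it}\le c_2wN,\qquad R_N\le c_2\Big(wN+\frac{\kappa\sqrt N}{w}\Big).$$

Taking $\eta=1/20$ and $w=\sqrt\kappa N^{-1/4}$ gives the main conclusion.

**Corollary 1.** *For every nondegenerate class and all sufficiently large $N$,*
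$$c_1\Big(\frac{H\log(1/\tau)}{\tau}\Big)^{1/4}N^{3/4}\le\inf_{\rm learners}\ \sup_{\mathcal M}R_N\le2c_2\Big(\frac{H\log(1/\tau)}{\tau}\Big)^{1/4}N^{3/4}.$$

The numbers of states and actions and the constant $\nu_0$ affect only how large $N$ must be. Taking $w=\Gamma/N$ shows that the tradeoff in Theorem 1 is also sharp, up to universal constants, for $N^{2/3+\eta}\le\Gamma\le\sqrt\kappa N^{3/4}$.

### 3.3. The Time Varying Benchmark

Stationary policies suffice for maximizing the long-run CVaR in aperiodic unichain models (Xia et al. 2023b). They do not suffice for minimizing it, even under Assumption 2.

To see this, take states $0$ and $1$, with cost equal to the state. With probability $\delta<\tau$ the next state is uniform. Otherwise, state $0$ moves to $1$, and state $1$ moves to $0$ exactly when the controller repairs. Every stationary policy has $\mu^d(1)\ge1/2$, so $J^*=1$. Repairing only in even periods makes the cost equal to $1$ with probability at most $\delta$ in every odd period after the first. The long-run CVaR is then at most $(1+\delta/\tau)/2<1$.

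We now construct a learner that competes with all such policies. In this subsection $G=2^D$ is the least power of two with $G^4\ge N$. A *round* consists of $G$ periods and a *block* consists of $G$ rounds, so there are at most $G^2$ blocks.

A *schedule* $\sigma=(v_n,f_n)_{0\le n<G}$ consists of thresholds $v_n\in\{1/G,\dots,1\}$ and deterministic decision rules $f_n$. Its value in a model $\mathsf M$ is
$$W_{\mathsf M}^\sigma(s):=\mathbb E_s\sum_{n<G}\tilde c(v_n,s_n,f_n(s_n)).$$
Fix a reference state $s^\circ$.

For a dyadic interval $I\subseteq[0,1]$, let $T_I(c):=\operatorname{dist}(c,\mathbb R\setminus I)$. The feature vector $\Phi(c,s')\in[0,1]^{|\mathcal S|+G}$ lists the indicator vector of $s'$, the number $c$, and $T_I(c)$ for all $|I|>1/G$. The *table* of a model is $\vartheta(s,a):=\mathbb E[\Phi(C_n,s_{n+1})\mid s_n=s,a_n=a]$.

A *query* is a triple $e=(s,a,\ell)$ with $1\le\ell\le D$. In block $j$, a table $\vartheta$ gives it the *answer*
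$$\lfloor2^\ell\vartheta(s,a)+u_j(e)\rfloor,$$
computed coordinatewise. The shifts $u_j(e)\in\{0,G^{-2},\dots,1-G^{-2}\}$ are deterministic and do not depend on the model.

> **Algorithm 2. Optimism with pooled, rounded estimates.** At the start of each block, let $\hat\vartheta(s,a)$ be the mean of $\Phi$ over the first $2^z$ observations of $(s,a)$ in the whole run, with $z$ as large as possible. Use zero if there are no observations. Reset counters $Y(s,a)$ to zero. In each round of the block:
>
> 1. For each pair with $Y(s,a)\ge4$, make the query $(s,a,\lfloor\log_4Y(s,a)\rfloor)$ and answer it from $\hat\vartheta$.
> 2. Minimize $W^\sigma_{\mathsf M'}(s^\circ)$, to within $1$, over schedules $\sigma$ and models $\mathsf M'\in\mathcal M$ whose tables give these answers. Use a fixed rule depending only on these queries, their shifts, and their answers. If there is no such model, take a fixed schedule.
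> 3. Play $\sigma$, and add $\#\{n:m\le n<G,\ f_n(s)=a\}$ to $Y(s,a)$.

Each block imitates an optimistic learner that starts with no knowledge. The answers come from the data of all earlier blocks, so they are usually much more accurate than the precision requested. Most blocks therefore follow a sequence of schedules determined by the model alone.

**Theorem 3.** *There is a choice of shifts for which Algorithm 2 satisfies $\sup_{\mathcal M}R_N^{\rm all}=\tilde O(N^{3/4})$.*

By Theorem 1, the exponent is optimal for every nondegenerate class.

### 3.4. Extension to Unbounded Costs

Wang et al. (2026a) work with continuous costs having finite second moments. Unbounded costs do not increase the order $N^{3/4}$, and smooth densities do not reduce it.

**Corollary 2.** *If Assumption 1 is replaced by a common bound on $\mathbb E\,C(s,a)^2$, some learner has $R_N=O(N^{3/4})$ uniformly over the class. Conversely, every learner has worst case regret $\Omega(N^{3/4})$ on a fixed compact family of models with one state, two actions, and Gaussian costs.*

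## 4. Conclusions

When the learner is evaluated by the long-run CVaR criterion, its best worst case excess risk per period over the stationary optimum has order $\sqrt\kappa\,N^{-1/4}$. Attaining this order requires policy iterates that improve more slowly than the usual rate $N^{-1/2}$. The exponent is unchanged when the benchmark includes all history dependent policies.

Both algorithms estimate a model, and we have not optimized $N_0$. Theorem 3 is a statistical result: we do not claim that Algorithm 2 is computationally efficient. The sharp dependence of $R_N^{\rm all}$ on the parameters of the class remains open.

## Appendix A. Auxiliary Results

Write $\operatorname{sp}(f):=\max f-\min f$. In Lemmas A.2 and A.3, $N$ is large and $w$ is as in Theorem 2.

**Lemma A.1.**

*(a) Let $P$ be a stochastic matrix with $\operatorname{sp}(P^mf)\le(1-\delta')\operatorname{sp}(f)$ for all $f$, where $\delta'>0$. Then $P$ has a unique stationary law $\mu$. For each function $r$, the equation $\gamma+y=r+Py$ has a solution, and every solution satisfies $\gamma=\mu r$ and $\operatorname{sp}(y)\le(m/\delta')\operatorname{sp}(r)$. If $\mu'$ is stationary for $P'$, then*
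$$\|\mu'-\mu\|_1\le(m/\delta')\max_s\|P'(s,\cdot)-P(s,\cdot)\|_1.$$

*(b) Under Assumption 2, $\mu^d\ge\delta\nu_0$, and (a) applies to $P^d$ with $\delta'=\delta$. It applies with $\delta'=\delta/2$ to any stochastic matrix whose rows are within $\delta/(2m)$ of those of $P^d$ in $\ell_1$.*

*(c) Under Assumption 2 and a fixed sequence of decision rules, changing the initial law changes $\mathbb Ef(s_n)$ by at most $(1-\delta)^{\lfloor n/m\rfloor}\operatorname{sp}(f)$. These factors sum to $H$.*

*Proof.* The span contraction gives geometric convergence of $P^n$. Hence $\mu$ is unique, and $y=\sum_nP^n(r-\mu r)$ is a solution. For any solution, averaging under $\mu$ gives $\gamma=\mu r$. The identity $y=\sum_{n<m}P^n(r-\gamma)+P^my$ gives the span bound. The last bound follows from $(\mu'-\mu)r=\mu'(P'-P)y$ with $\|r\|_\infty\le1$.

Subtracting the common row $\delta\nu$ from an $m$ step product proves the contraction in (b) and (c). Stationarity gives $\mu^d\ge\delta\nu$. Finally, changing every row by at most $\delta/(2m)$ changes the rows of the $m$th power by at most $\delta/2$. ∎

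For an observation $(C,s')$ at $(s,a)$, let $\zeta_i(s,a)$ be $\tau^{-1}(C-v_i)^++h_i(s')$ minus its mean. Define
$$\sigma_i^2:=\sum_{s,a}x_i(s,a)\,\mathbb E\zeta_i(s,a)^2.$$
For functions on the leaves, let $\Pi_j$ be conditional expectation under $\lambda$ given the ancestor of depth $j$. For $0\le l<G$, set
$$L:=\sum_{j<D}\frac{\Pi_{j+1}-\Pi_j}{t_j},\qquad \varphi_l:=L\,\mathbb I\{\cdot>l\},\qquad S_l^2:=\sum_i\lambda_i\varphi_l(i)^2\sigma_i^2.$$
The operator $L$ is self-adjoint on $L^2(\lambda)$. Its norms on $L^2(\lambda)$ and $L^\infty$ are at most $\Lambda:=2\sum_{j<D}t_j^{-1}=\tilde O(1/w)$.

**Lemma A.2.** *Equation (2) has a unique solution for the true model and for every model formed by Algorithm 1. For the true model, $\operatorname{sp}(h_i)\le2H/\tau$ and*
$$\sum_i\lambda_i\big[\Psi_{d^i}(v_i)-J^*\big]\le4w,\qquad \frac1G\sum_lS_l\le\frac{c_3}{w}\sqrt{\frac H\tau}.\tag{5}$$

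*Proof.* Let $\mathcal T$ be the operator on the right of (2). Differentiation along the segment from $h'$ to $h$ gives $\mathcal Th-\mathcal Th'=P^d(h-h')$, where $d$ averages the softmin policies on the segment. Thus $\mathcal T^m$ is a span contraction, and $\mathcal T$ has a unique fixed point modulo constants. The estimated models have positive transition probabilities, so the same argument applies to them with $m=1$.

The Gibbs variational formula states that
$$\mathcal Th_i(s)=\min_q\Big\{\sum_aq(a)Q_i(s,a)+t\operatorname{KL}(q\,\|\,{\rm uniform})\Big\},$$
with minimizer $d^i(s)$. For large $N$ we have $t\log|\mathcal A|\le w$. Averaging under stationary laws gives
$$\Psi_{d^i}(v_i)\le g_i\le\Psi_d(v_i)+w\qquad\text{for every }d\in\mathcal D.$$
Rounding an optimal threshold upward gives $\min_ig_i\le J^*+2w$. The same variational formula at each tree node gives
$$\sum_i\lambda_ig_i\le U({\rm root})\le\min_ig_i+\log2\sum_{j<D}t_j\le J^*+4w.$$
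This proves the first bound in (5).

Fix $i$, and write $P=P^{d^i}$ and $\mu=\mu^{d^i}$. Then $g_i+h_i=r+Ph_i$, where $r(s)$ is the mean of $\tilde c(v_i,s,\cdot)$ under $d^i(s)$ plus the entropy term. Since $0\le r\le2/\tau$, Lemma A.1 gives $\mu r=g_i$ and $0\le h_i\le2H/\tau$.

The average conditional variance of the cost term in $\zeta_i$ is at most $g_i/\tau$. That of the next state term is at most
$$\mu(h_i^2)-\mu\big((Ph_i)^2\big)=\mu\big[(r-g_i)(h_i+Ph_i)\big]\le4Hg_i/\tau.$$
Hence $\sigma_i^2\le10Hg_i/\tau$ and $\sum_i\lambda_i\sigma_i^2\le20H/\tau$.

The function $(\Pi_{j+1}-\Pi_j)\mathbb I\{\cdot>l\}$ has absolute value at most one. It vanishes outside the depth $j$ node containing leaf $l+1$, and each such node occurs for a fraction $2^{-j}$ of the values of $l$. The triangle and Cauchy–Schwarz inequalities give
$$\frac1G\sum_lS_l\le\sum_{j<D}\frac{2^{-j}}{t_j}\sum_{z\text{ of depth }j}\Big(\sum_{i\in z}\lambda_i\sigma_i^2\Big)^{1/2}\le\frac1w\sqrt{\frac{20H}\tau}\sum_{j\ge0}(j+1)^22^{-j/2}.$$
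The series converges, which proves the second bound. ∎

**Lemma A.3.** *Let an estimated model have transformed costs $\hat c$ and transitions $\hat p$ such that*
$$\max_i|\hat c(v_i,s,a)-\tilde c(v_i,s,a)|+\|\hat p(\cdot\mid s,a)-p(\cdot\mid s,a)\|_1\le\varepsilon(s,a)=\tilde O(wN^{-\eta/2}).$$
*Then the ratios $\hat\lambda_i/\lambda_i$, $\hat x_i/x_i$, and $\pi^{\hat d^i}/x_i$ are uniformly $1+o(1)$. With $\xi_i:=\hat c(v_i,\cdot)-\tilde c(v_i,\cdot)+(\hat p-p)h_i$,*
$$\hat F_l-F_l=-\sum_i\lambda_i\varphi_l(i)\sum_{s,a}x_i(s,a)\xi_i(s,a)+\tilde O\Big(w^{-2}\sum_{s,a}\bar x(s,a)\varepsilon(s,a)^2\Big).\tag{6}$$

*Proof.* We first treat one threshold and omit the index $i$. Let $\bar\varepsilon^2:=\sum_{s,a}x\,\varepsilon^2$. Because $\mu^d\ge\delta\nu_0$, every state satisfies $\sum_ad\,\varepsilon^2=O(\bar\varepsilon^2)$ and $\sum_ad\,\varepsilon=O(\bar\varepsilon)$. Since $|\xi|=O(\varepsilon)=o(t)$,
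$$r(s):=(\hat{\mathcal T}h-\mathcal Th)(s)=-t\log\sum_ad(s,a)e^{-\xi(s,a)/t}=\sum_ad(s,a)\xi(s,a)+O(\bar\varepsilon^2/t).$$
In particular, $\|r\|_\infty=O(\bar\varepsilon)$.

Let $y:=\hat h-h$, shifted to have minimum zero. For $\alpha\in[0,1]$, define $d_\alpha\propto d\exp(-(\xi+\alpha\hat py)/t)$ and $\bar d:=\int_0^1d_\alpha\,d\alpha$. Subtracting the two Bellman equations gives
$$\hat g-g+y=r+\hat P^{\bar d}y.$$
By Lemma A.1, $\|y\|_\infty=O(\bar\varepsilon)$ and $\hat g-g=\bar\mu r$, where $\bar\mu$ is stationary for $\hat P^{\bar d}$. It follows that $d_\alpha/d=1+O((\varepsilon+\bar\varepsilon)/t)$.

The rows of $\hat P^{\bar d}$ are therefore within $O(\bar\varepsilon/t)$ of those of $P^d$, and $\|\bar\mu-\mu^d\|_1=O(\bar\varepsilon/t)$. Restoring the index, we obtain
$$\Delta_i:=\hat g_i-g_i=\sum_{s,a}x_i\xi_i+O(\bar\varepsilon_i^2/t),\qquad|\Delta_i|=O(\bar\varepsilon_i).\tag{7}$$
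The same row comparison applies to $\hat P^{\hat d}$ and $P^{\hat d}$, because $\hat d=d_1$. Together with $\mu^d\ge\delta\nu_0$, this proves the claims about $\hat x_i$ and $\pi^{\hat d^i}$.

Next give the leaves the values $g+\alpha\Delta$, and let primes denote derivatives in $\alpha$. The objects $\lambda$, $\Pi_j$, and $L$ now depend on $\alpha$. By induction from the leaves, $U(z)'$ equals the value of $\Pi_j\Delta$ on a node $z$ of depth $j$. Consequently,
$$(\log\lambda)'=-L\Delta,\qquad(\Pi_j\Delta)'=-\operatorname{Cov}_j(\Delta,L\Delta),$$
where $\operatorname{Cov}_j$ is conditional covariance given the ancestor of depth $j$.

Since $\Lambda\|\Delta\|_\infty=o(1)$, each weight changes by a factor $1+o(1)$ along the path. Moreover, $\lambda''=\lambda[(L\Delta)^2-(L\Delta)']$, so Cauchy–Schwarz gives
$$\sum_i|\lambda_i''|\le2\Lambda^2\sum_i\lambda_i\Delta_i^2.$$
Taylor's formula at $\alpha=0$ and the self-adjointness of $L$ yield
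$$\hat F_l-F_l=-\sum_i\lambda_i\varphi_l(i)\Delta_i+O\Big(\Lambda^2\sum_i\lambda_i\bar\varepsilon_i^2\Big).$$
Substituting (7) proves (6), because $|\varphi_l|\le\Lambda$ and $\sum_i\lambda_i\bar\varepsilon_i^2=\sum_{s,a}\bar x\,\varepsilon^2$. ∎

**Lemma A.4.** *Let $p_0,\dots,p_{N-1}:[-\theta_0,\theta_0]\to[0,1]$ be continuous. Suppose that $p_n(\theta)=\tau/4$ and $p_n(\theta')=3/4$ imply $|\theta-\theta'|\ge\omega$. Suppose also that, for some $0<B\le\theta_0N/16$,*
$$\theta\sum_n\big[1-p_n(\theta)+p_n(-\theta)\big]\le B,\qquad0<\theta\le\theta_0.\tag{8}$$
*Then $X:=\max_\theta\#\{n:\tau/4\le p_n(\theta)\le3/4\}\ge\min\{N/4,\ \omega N^2/(64B)\}$.*

*Proof.* Take $\theta=16B/N$. At least $3N/4$ of the brackets in (8) are smaller than $1/4$. If $X\le N/4$, at least $N/2$ of these indices have $p_n(-\theta)<\tau/4$ and $p_n(\theta)>3/4$.

For each such index, $p_n$ stays in $[\tau/4,3/4]$ on a subinterval of $[-\theta,\theta]$ of length at least $\omega$. Integrating the count over this interval gives $2\theta X\ge\omega N/2$. ∎

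## Appendix B. Proofs for Section 2

**Proof of Lemma 1.** Since $C_n\le V_n+(C_n-V_n)^+$, monotonicity, subadditivity, and (1) with $v=0$ give
$$\operatorname{CVaR}[C_n]\le\operatorname{CVaR}[V_n]+\tau^{-1}\mathbb E(C_n-V_n)^+.$$
Conditioning on the history and the action proves (a).

For a random integer $M\in[0,T]$, the minimum in (1) is attained at an integer $v\in[0,T]$. Hence
$$\operatorname{CVaR}[M]=v+\tau^{-1}\sum_{u>v}\mathbb P(M\ge u)\ge\sum_{u=1}^T\min\{1,\mathbb P(M\ge u)/\tau\}=\sum_{u=1}^T\operatorname{CVaR}[\mathbb I\{u\le M\}].$$
Subtracting the means and using subadditivity proves (b). ∎

## Appendix C. Proofs for Section 3

**Proof of Theorem 1.** Use the family of Section 3.1. Let $p_n(\theta)$ be the probability of the safe action in period $n$, given $s_n=0$. This function is continuous, because the probability of each state path is a polynomial in $\theta$ and the remaining randomness does not depend on $\theta$.

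The state always has law $\nu_\theta$, so $\operatorname{CVaR}[C_n]=J_\theta(p_n(\theta))\ge J^*$ under every policy. Thus $V_N^*=NJ^*$ and $R_N=R_N^{\rm all}$. Let $\bar R$ be their supremum over the family.

We have $1-y\ge2/3$ and $J^*\le5/6$. By (3),
$$J_\theta(p)-J^*\ge\min\Big\{\frac{2p}{9\tau},\frac{1-p}{12},\frac16\Big\}\ge\frac1{48}\qquad\text{for }\tau/4\le p\le3/4.$$
Hence $X\le48\bar R$ in Lemma A.4.

For $\theta>0$, concavity and (4) show that the excess CVaR is at least $(1-p)\theta/3$ in model $\theta$ and at least $p\theta/3$ in model $-\theta$. Therefore (8) holds for any $B\ge6\bar R$.

The expected probability that $d_n$ assigns to the safe action at state $0$ is at least $\frac23p_n$. The expected probability of the other actions is at least $\frac23(1-p_n)$. Applying the same two inequalities to $d_n$ shows that (8) also holds with $B=9\Gamma$.

It remains to find $\omega$. Suppose that $p_n(\theta)=\tau/4$ and $p_n(\theta')=3/4$. The event that $s_n=0$ and $a_n$ is safe has probability at most $\tau/4$ under $\theta$ and at least $1/2$ under $\theta'$. By data processing,
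$$\operatorname{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)\ge\tfrac12\log(4/\tau)-\log2=\tfrac12\log(1/\tau).$$

For an upper bound, reveal the redraw times. The expected number of draws from $\nu_\theta$ is at most $1+2N/H\le3N/H$. By the chi-square bound, each contributes a divergence of at most
$$\frac{\tau^2(\theta-\theta')^2}{y(1-y)}\le\tfrac92\tau(\theta-\theta')^2.$$
We may therefore take $\omega=\kappa/\sqrt{27N}$.

Lemma A.4 now gives
$$48\bar R\ge\min\Big\{\frac N4,\ \frac{\kappa N^{3/2}}{64\sqrt{27}\,B}\Big\}$$
whenever (8) holds with $0<B\le N/96$. In particular, $\bar R>0$. Either $6\bar R>N/96$, or we may take $B=6\bar R$, and both cases give the first assertion. Taking $B=9\Gamma$ gives the second. ∎

**Proof of Theorem 2.** Let $K:=\lceil\log_2N\rceil$, and let the process continue to the end of stage $K$. In each stage, generate the observations of each pair from a fresh independent list. Call a plan *accurate* if all the ratios in Lemma A.3 lie in $[3/4,4/3]$.

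Let $\chi_k$ be the indicator that the plan used in stage $k$ is accurate, with $\chi_0=1$. Both $\chi_k$ and $q_k$ are known at the start of the stage, and
$$q_k(s,a)\ge2^{k-2}\bar x(s,a)\qquad\text{if }\chi_k=1.\tag{9}$$

*Accuracy.* Conditional on its start, a stage consists of at most $G+1$ segments with known lengths and stationary policies. Consider a segment that uses $d$, and apply the Poisson equation to $r(\cdot)=\mathbb I\{\cdot=s\}d(s,a)$. The number of visits to $(s,a)$ equals the length times $\pi^d(s,a)$, plus a martingale with increments $O(1)$, plus a boundary term $O(1)$.

By Azuma's inequality and $G=O(\sqrt N)$, with probability at least $1-N^{-3}$ every pair receives at least
$$\frac{\delta\nu_0N^{2/3}}{|\mathcal A|}+2^k\sum_i\hat\lambda_i\pi^{\hat d^i}(s,a)-\tilde O(\sqrt N)$$
visits. The sum is absent if $k=0$. If $\chi_k=1$, then $\pi^{\hat d^i}\ge\frac9{16}\hat x_i$, so this number exceeds $q_k(s,a)$ for large $N$.

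By Hoeffding's inequality, with probability at least $1-N^{-3}$ the first $q_k(s,a)$ list entries give errors
$$\varepsilon(s,a)=\tilde O\big(q_k(s,a)^{-1/2}\big)=\tilde O(wN^{-\eta/2})$$
for all pairs. This bound includes the mixing in Step 4. By induction and Lemma A.3, there is an event $\mathcal E$ of probability at least $1-N^{-2}$ on which these bounds hold, no observation is missing, and all plans are accurate.

*Switching times.* Let $\zeta_i(s,a,b)$ be the value of $\zeta_i(s,a)$ at the $b$th list entry of stage $k$. Define
$$Z_{k,l}:=-\chi_k\sum_{s,a}\frac1{q_k(s,a)}\sum_{b=1}^{q_k(s,a)}\sum_i\lambda_i\varphi_l(i)x_i(s,a)\zeta_i(s,a,b).$$
On $\mathcal E$, (6) and (9) show that the plan used in stage $k+1$ satisfies
$$\hat F_l=F_l+Z_{k,l}+\tilde O(2^{-k}w^{-2}).$$
The remainder absorbs the term $\tilde O(1/(wN))$ caused by Step 4. Off $\mathcal E$, the remainder is $\tilde O(1/w)$. Since $F_l$ is deterministic, the properties of Dev give
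$$\operatorname{Dev}[M_{k+1,l}]\le2^{k+1}\operatorname{Dev}[Z_{k,l}]+\tilde O(w^{-2}).\tag{10}$$

Conditional on the start of stage $k$, $Z_{k,l}$ is a sum of independent centered terms indexed by $(s,a,b)$. By (9), they are bounded by a deterministic number $B_k=\tilde O(2^{-k}/w)$. By Cauchy–Schwarz and (9), their total variance is at most
$$\chi_k\sum_{s,a}\frac{\bar x(s,a)}{q_k(s,a)}\sum_i\lambda_i\varphi_l(i)^2x_i(s,a)\,\mathbb E\zeta_i(s,a)^2\le2^{2-k}S_l^2=:\Sigma^2.$$
This step removes the dependence on the number of pairs.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\alpha Z_{k,l}}\le e^{\alpha^2\Sigma^2}$ for $0<\alpha\le1/B_k$. Inserting $x^+\le e^{\alpha x-1}/\alpha$ in (1) gives the entropic bound of Ahmadi-Javid (2012),
$$\operatorname{CVaR}[Z]\le\alpha^{-1}\log(\mathbb Ee^{\alpha Z}/\tau).$$
Choosing $1/\alpha=B_k+\Sigma/\sqrt{\log(1/\tau)}$ yields
$$\operatorname{Dev}[Z_{k,l}]\le2\Sigma\sqrt{\log(1/\tau)}+B_k\log(1/\tau).$$
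Combining this with (5) and (10), and summing the geometric series, we obtain
$$\sum_{k=1}^K\frac1G\sum_{l<G}\operatorname{Dev}[M_{k,l}]\le c_4\frac{\kappa\sqrt N}w+\tilde O(w^{-2}).\tag{11}$$

*Regret.* The periods in Step 1 contribute $\tilde O(N^{2/3})$ to either regret. In a period of Step 2 that uses $\hat d^i$, set $V_n=v_i$. Let $b_n$ be the time since the current segment began. Lemmas 1(a) and A.1(c) give
$$\operatorname{CVaR}[C_n]-J^*\le\mathbb E\big[\Psi_{d_n}(V_n)-J^*\big]+\tau^{-1}\mathbb E(1-\delta)^{\lfloor b_n/m\rfloor}+\operatorname{Dev}[V_n].\tag{12}$$
All three terms are nonnegative, so we may sum them over complete stages.

The second terms sum to at most $KGH/\tau=\tilde O(1/w)$. In the $u$th period of Step 2 in stage $k$, the threshold is $G^{-1}\sum_{l<G}\mathbb I\{u\le M_{k,l}\}$. Thus Lemma 1(b) bounds the sum of the third terms by (11).

For an accurate plan, $4x_i-3\pi^{\hat d^i}$ is a nonnegative normalized solution of the balance equations. It therefore equals $\pi^d$ for some $d\in\mathcal D$. Since $\Psi_d(v_i)\ge J^*$,
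$$\Psi_{\hat d^i}(v_i)-J^*\le\tfrac43\big[\Psi_{d^i}(v_i)-J^*\big].$$
By (5), the first terms of (12) sum to at most $8w2^k+O(G)$ in stage $k$, including the contribution of $\mathcal E^c$. These terms also bound the iterate regret, because $\operatorname{CVaR}^{d_n}\le\Psi_{d_n}(V_n)$.

Finally, $\sum_{k\le K}2^k\le4N$ and $\tilde O(N^{2/3}+w^{-2})=o(wN)$. This proves both bounds. ∎

**Proof of Theorem 3.** We show that few blocks receive a wrong answer and that the remaining blocks are nearly optimal.

*Features.* Parseval's identity for the Haar basis gives $\min\{c,v\}=cv+\sum_IT_I(c)T_I(v)/|I|$. Equivalently,
$$(c-v)^+=(1-v)c-\sum_I\frac{T_I(v)}{|I|}T_I(c).$$
For a grid threshold $v$, at most $D$ terms are nonzero, and all have $|I|>1/G$. Hence, if two tables differ by at most $\gamma$ in each coordinate at $(s,a)$, their transformed costs at grid thresholds and their transition rows differ there by $\tilde O(\gamma)$.

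The standard deviations of the features $T_I$ with $|I|=2^{-j}$ sum to at most
$$2^{-j}\sum_I\mathbb P(C\in\operatorname{int}I)^{1/2}\le2^{-j/2}.$$
The sum over all coordinates is therefore $O(1)$. Also, $\|\Phi\|_1\le3$. Generate the observations of each pair from an independent list. By the bounded differences inequality, with probability at least $1-N^{-2}$,
$$\|\hat\vartheta(s,a)-\vartheta(s,a)\|_1=\tilde O(n^{-1/2})\tag{13}$$
simultaneously for all pairs and all sample sizes $1\le n\le N$.

*Visits.* Let $I_n$ indicate that period $n$ is counted for $(s,a)$ in Step 3. This indicator is known at time $n-m$. When it equals one, the event $s_n=s$ produces a visit to $(s,a)$ and has conditional probability at least $\delta\nu_0$.

Along each residue class of periods modulo $m$, the process $\exp\sum_nI_n(\delta\nu_0/2-\mathbb I\{s_n=s\})$ is therefore a supermartingale. By the maximal inequality, with probability at least $1-N^{-2}$, at all times and for all pairs,
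$$\#\{\text{visits to }(s,a)\}\ge\tfrac12\delta\nu_0\sum_nI_n-O(\log N).\tag{14}$$

*Choice of shifts.* The queries and schedules of a block depend only on its shifts and on the table used. They do not depend on observations made during the block.

Temporarily draw all shifts independently and uniformly. Fix two arbitrary tables $\vartheta,\vartheta'$ with entries in $[0,1]$ and a query $e=(s,a,\ell)$. Let $A_j$ indicate that block $j$ makes this query when it uses $\vartheta'$. Let $X_j$ indicate that the two tables answer it differently in block $j$. A union bound over coordinates gives
$$\rho:=\mathbb EX_j\le2^\ell\|\vartheta(s,a)-\vartheta'(s,a)\|_1+(|\mathcal S|+G)/G^2.\tag{15}$$

The shift $u_j(e)$ is not read before the query is first made. Thus $A_j$ and $X_j$ are independent, and $\mathbb E\exp(A_j(X_j-2\rho))\le1$. Different blocks are independent.

All answers depend on a table only through $\lfloor G^3\vartheta\rfloor$, which takes $\exp(\tilde O(G))$ values. Markov's inequality and a union bound therefore give a deterministic choice of shifts for which
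$$\sum_{j\in\mathcal J}A_jX_j\le2\rho\sum_{j\in\mathcal J}A_j+\tilde O(G)\tag{16}$$
for all pairs of tables, all queries, and all intervals $\mathcal J$ of blocks. Fix these shifts.

*Wrong answers.* Call a block *faithful* if every query it makes has the same answer under $\hat\vartheta$ as under the true table. This property is determined at the start of the block.

Suppose that (13) and (14) hold and that $e=(s,a,\ell)$ was made in $r$ earlier blocks. Each of those blocks counted at least $4^\ell$ periods for $(s,a)$. If $r$ exceeds a suitable multiple of $\log N$, the current estimate therefore uses $\Omega(r4^\ell)$ observations. Apply (15) to the true table and the current estimate. Since $r\le G^2$, we obtain
$$\rho=\tilde O\big((r+1)^{-1/2}\big).$$
For smaller $r$, this bound follows from $\rho\le1$.

The estimated table changes $O(\log N)$ times. Apply (16) on each interval where it is constant, and sum over the $O(\log N)$ queries. The number of unfaithful blocks is at most
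$$\tilde O\Big(G+\sum_{r<G^2}(r+1)^{-1/2}\Big)=\tilde O(G).$$
The same bound holds in expectation, because (13) and (14) fail with probability at most $2N^{-2}$.

*Faithful blocks.* Let $\mathsf M$ be the true model, and let $W^*:=\min_\sigma W^\sigma_{\mathsf M}(s^\circ)$. By induction over rounds, a faithful block plays exactly the schedules that it would play with the true table. Denote the thresholds of these deterministic schedules by $\bar v_n$.

In a faithful block, $\mathsf M$ is feasible in Step 2, so $W^\sigma_{\mathsf M'}(s^\circ)\le W^*+1$. The tables of $\mathsf M$ and $\mathsf M'$ differ at $(s,a)$ by at most $2/\sqrt{\max\{1,Y(s,a)\}}$ in each coordinate. By Lemma A.1(c), all continuation values of $\sigma$ in $\mathsf M'$ have span at most $H/\tau$.

Subtract the backward recursions for $\sigma$ in the two models, and bound each of the first $m$ periods by $O(1)$. For every starting state, this gives
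$$W^\sigma_{\mathsf M}(\cdot)\le W^*+O(1)+\tilde O\Big(\sum_{s,a}\frac{\Delta Y(s,a)}{\sqrt{\max\{1,Y(s,a)\}}}\Big),$$
where $\Delta Y\le G$ is the increment of the counter in the round.

For a given pair, the rounds with $Y<G$ contribute at most $2G$ to the last sum. Every other round contributes at most $3(\sqrt{Y+\Delta Y}-\sqrt Y)$, for a total of at most $3G$. Conditional on its start, a complete faithful block therefore has expected transformed cost at most $GW^*+\tilde O(G)$.

*Comparison.* Let $B\le G^2$ be the number of complete blocks. An unfaithful or incomplete block has transformed cost at most $G^2/\tau$. Because the thresholds $\bar v_n$ are deterministic, (1) gives
$$\sum_{n<N}\operatorname{CVaR}[C_n]\le\sum_{n<N}\mathbb E\,\tilde c(\bar v_n,s_n,a_n)\le BGW^*+\tilde O(G^3).$$

Now take any history dependent policy. Round a minimizer of (1) for each $C_n$ upward to a grid point $v_n$, so that
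$$\operatorname{CVaR}[C_n]\ge\mathbb E\,\tilde c(v_n,s_n,a_n)-1/G.$$
These thresholds are deterministic. By finite horizon dynamic programming, the conditional transformed cost of a round is at least the value of some schedule at the current state. By Lemma A.1(c), this value is at least $W^*-H/\tau$. Hence
$$V_N^*\ge BG(W^*-H/\tau-1).$$
Subtracting gives $R_N^{\rm all}=\tilde O(G^3)=\tilde O(N^{3/4})$. ∎

**Proof of Corollary 2.** By scaling, assume that $\mathbb E\,C(s,a)^2\le1$. Clip observed costs to $[-N^{1/4},N^{1/4}]$. This changes the CVaR of every mixture of the cost laws by at most $N^{-1/4}/\tau$, and hence changes the regret by $O(N^{3/4})$.

By Chebyshev's inequality, every such mixture has a minimizer of (1) in $[-\tau^{-1/2},\tau^{-1/2}]$. Rescale costs affinely so that this interval becomes $[0,1]$. Run Algorithm 1 with $w=N^{-1/4}$ and $\eta=1/20$. The proof of Theorem 2 needs the following changes.

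1. The quantities $\tilde c$, $h_i$, and $\sigma_i^2$ are $O(1)$, so the second bound in (5) becomes $O(1/w)$.
2. Bernstein's inequality replaces Hoeffding's. The errors are $\tilde O(q_k^{-1/2}+N^{1/4}/q_k)=\tilde O(q_k^{-1/2})$, because $q_k\ge\sqrt N$.
3. The remainder off $\mathcal E$ is $\tilde O(\sqrt N)$, so (10) is unchanged.
4. The bound $\operatorname{Dev}[Z_{k,l}]\le\mathbb E|Z_{k,l}|/\tau\le\Sigma/\tau$ replaces the entropic bound.

The rest of the proof gives $R_N=O(wN+\sqrt N/w)=O(N^{3/4})$.

For the converse, let $z$ be the $(1-\tau)$ quantile of a standard normal variable, and let $b>z$ be its CVaR. Give the safe action the cost law $\mathcal N(b,1)$ and the other action the law $\mathcal N(\theta,4)$. Their CVaRs are $2b$ and $2b+\theta$.

At $\theta=0$, the two objectives in (1) have the distinct unique minimizers $b+z$ and $2z$. Every proper mixture therefore has CVaR greater than $2b$. By continuity and compactness, there are $\theta_0,\gamma>0$ such that the excess CVaR is at least $\gamma$ whenever $|\theta|\le\theta_0$ and the safe action has probability in $[\tau/4,3/4]$.

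Let $\bar R$ be the worst case regret over this family. Then $X\le\bar R/\gamma$, and concavity gives (8) for any $B\ge2\bar R$. The divergence between the laws of two runs is at most $N(\theta-\theta')^2/8$. Hence the functions $p_n$ are continuous, and the testing argument for Theorem 1 allows $\omega=2\sqrt{\log(1/\tau)/N}$. Lemma A.4 gives $\bar R=\Omega(N^{3/4})$. ∎
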